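# Bias of Quantile SGD under Short and Long Memory: A Finite-Time Expansion with Optimal Remainder Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile stochastic gradient descent (SGD) estimates a quantile in one pass, and serial dependence in its input changes its bias. The leading bias is known for streams of finite memory and stepsizes $t^{-\gamma}$ with $1/2<\gamma<1$, with no rate for the remainder. We replace finite memory by one moment condition: averages of $n$ consecutive conditional distribution functions, and of two derivatives, have centered third moments $O(n^{-a})$. For every small nonincreasing schedule and at every time, the mean and second moment of the error then follow an explicit recursion in the bivariate laws of the stream. The remainder is $O(\eta^b)$ in the effective stepsize $\eta$ for each $b<\min\{a,(1+a)/2\}$, and this exponent is optimal. The known coefficient extends to constant stepsizes, to all $0<\gamma<1$, and to mixing rates $k^{-1-\epsilon}$. Under long memory the bias is a fractional power of the stepsize. For long-memory linear processes its sign is opposite to that for independent data, and in a volatility model time reversal changes its order of magnitude.

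## 1 Introduction

Quantile SGD raises a threshold when an observation exceeds it and lowers it otherwise. Updates of this kind underlie online conformal calibration, with constant or decaying stepsizes (Gibbs and Candès, 2021; Angelopoulos et al., 2024). In such uses the input is a time series.

Li, Lei and Wu (2026, Theorem 1) determined how dependence affects the mean of the iterate. Suppose that each observation is a function of finitely many i.i.d. innovations, and that $\eta_t\asymp t^{-\gamma}$ with $1/2<\gamma<1$. They prove
$$
\frac{\mathbb E(q_t-q^\star)}{\eta_t}\to\frac{\kappa}{h}-\frac{f'(q^\star)\Omega}{4h^2},
\qquad
\frac{\mathbb E(q_t-q^\star)^2}{\eta_t}\to\frac{\Omega}{2h}.
$$
Here $h=f(q^\star)$ is the density at the target and $\Omega$ is the long-run score variance. The constant $\kappa$ sums the covariances between past scores and the current conditional density. Their proof goes back to an iterate that is exactly independent of the current observation. Even a first-order autoregression lacks this property. They study that case by simulation, and they leave constant stepsizes open.

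We give an expansion that needs no independence, mixing or Markov structure. It holds at finite times and remains valid when the series defining $\kappa$ and $\Omega$ diverge. The bias can then be large enough to invalidate inference. In one example the target scores are exactly i.i.d., yet the bias of the averaged iterate is of larger order than $n^{-1/2}$ for a range of exponents $\gamma>1/2$.

**Contributions.**

- *Finite-time expansion.* A deterministic recursion predicts the first two moments, with a polynomial error bound, for general schedules and for short or long memory (Theorem 1).
- *One coefficient across regimes.* The limits above hold with $\eta_t$ replaced by a scale that depends on the memory. This contains Theorem 1 of Li, Lei and Wu, and also treats constant stepsizes, $\gamma\le1/2$ and $\gamma=1$ (Theorem 2, Proposition 3).
- *Effects of long memory.* The bias can change sign, and its order can depend on the direction of time (Corollaries 4 and 5).
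- *Optimality.* Neither the remainder exponent nor the threshold in the moment condition can be improved (Theorem 6).

## 2 Related work

**Bias of stochastic approximation.** For smooth updates the bias is proportional to the stepsize, under independent noise (Dieuleveut et al., 2020) and under Markov noise (Huo et al., 2024; Allmeier and Gast, 2024). Zhang and Xie (2026) show that a nondifferentiable mean operator can produce a bias of order $\sqrt\eta$ under Markov noise. Our update is discontinuous, our mean operator is smooth, and the fractional powers come from memory.

**Recursive quantiles.** Chen et al. (2023) and Wei et al. (2025) give tail bounds and limit laws for independent inputs. The closest work is Li, Lei and Wu (2026). The split into interaction and curvature, identity (2) below, and the comparison with the reversed stream are theirs. They also propose a finite-sample recursion and check its accuracy numerically. Our recursion (3) adds the discounting of distant lags that long memory requires, and comes with an error bound.

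**Long-range dependent noise.** Chandak et al. (2026) bound the mean squared error of stochastic approximation with additive long-memory noise. Lee, Zummo and Wu (2026) obtain Gaussian limits for constant-step expectile SGD, whose update is a contraction. Both works describe the fluctuations. The mean term studied here is of smaller order.

**Tools.** We use the point-removal argument of Young (1936), now known as sewing (Gubinelli, 2004). Hairer and Li (2020) apply a stochastic form of sewing to averaging under fractional noise. Our stability proof adapts the last-exit argument of queueing theory (Loynes, 1962). One lower bound is in the spirit of the pairwise independent counterexamples to the central limit theorem of Janson (1988) and Bradley (1989).

## 3 Setting and assumptions

Let $(X_t)$ be strictly stationary with marginal distribution function $F$, and adapted to a filtration $(\mathcal F_t)$. Fix $\tau\in(0,1)$ and a point $q^\star$ with $F(q^\star)=\tau$, interior to a compact interval $I$. With $\Pi_I$ the projection onto $I$, the recursion is
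$$
q_t=\Pi_I\{q_{t-1}-\eta_tg_t(q_{t-1})\},\qquad g_t(q)=\mathbf 1(X_t\le q)-\tau. \tag{1}
$$
The start $q_0\in I$ is $\mathcal F_0$-measurable, and $\eta_1\ge\eta_2\ge\dots>0$ are deterministic. Write $e_t=q_t-q^\star$, $\psi_t=g_t(q^\star)$, $\bar q_n=n^{-1}\sum_{t=1}^nq_t$ and $F_t(q)=\mathbb P(X_t\le q\mid\mathcal F_{t-1})$.

**Assumption 1 (Local conditional density).** On an interval $U=[q^\star-\delta,q^\star+\delta]$ interior to $I$, each $F_t$ is almost surely twice differentiable, with derivatives satisfying $|f_t|,|f_t'|\le K$. The marginal density $f=\mathbb Ef_t$ has $h=f(q^\star)>0$.

**Assumption 2 (Third moments of averages).** For some $a\in(0,3/2]$, each of the sequences
$$
\xi_t=F_t(q^\star)-\tau,\qquad \xi_t=f_t(q^\star)-h,\qquad \xi_t=f_t'(q)-f'(q)\quad(q\in U)
$$
satisfies $\mathbb E\big|n^{-1}\sum_{t=s+1}^{s+n}\xi_t\big|^3\le Kn^{-a}$ for all $s\ge0$ and $n\ge1$.

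The filtration may be chosen freely and may contain latent variables. Assumption 2 concerns bounded sequences, so $X_t$ needs no moments. If these sequences have partial sums of order $\sqrt n$ in $L^p$ for some $p\in(2,3]$, it holds with $a=p/2>1$.

Let $J_k(x,y)=\mathbb P(X_{t-k}\le x,X_t\le y)$. Define
$$
\Gamma_k=\mathbb E(\psi_{t-k}\psi_t),\qquad
\kappa_k=\mathbb E\{\psi_{t-k}f_t(q^\star)\}=\partial_2J_k(q^\star,q^\star)-\tau h, \tag{2}
$$
for $k\ge0$ and $k\ge1$ respectively. The last equality is differentiation under the expectation. It shows that $\kappa_k$ depends on neither $t$ nor the filtration. The next assumption is used only for limits.

**Assumption 3 (Growth of lag sums).** There is a positive nondecreasing function $\Lambda$, regularly varying with index $1-D$ for some $D\in(0,1]$, such that
$$
\frac{\Gamma_0+2\sum_{k=1}^n\Gamma_k}{\Lambda(n)}\to\Omega,\qquad
\frac{\sum_{k=1}^n\kappa_k}{\Lambda(n)}\to\kappa,
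$$
with finite limits. Short memory is the case $\Lambda\equiv1$, $D=1$.

## 4 Bias at finite times and in the limit

### 4.1 A finite-time expansion

Put $\omega_{s,t}=\sum_{u=s+1}^t\eta_u$, $\pi_{s,t}=\prod_{u=s+1}^t(1-h\eta_u)$ and $w_{s,t}=\eta_s\pi_{s,t}$. The discounted lag sums are
$$
A_t^\Gamma=\sum_{k=1}^{t-1}w_{t-k,t-1}\Gamma_k,\qquad A_t^\kappa=\sum_{k=1}^{t-1}w_{t-k,t-1}\kappa_k .
$$
Starting from $V_0=m_0=0$, define
$$
\begin{aligned}
V_t&=(1-h\eta_t)^2V_{t-1}+\eta_t^2\Gamma_0+2\eta_t(1-h\eta_t)A_t^\Gamma,\\
m_t&=(1-h\eta_t)m_{t-1}+\eta_t\{A_t^\kappa-\tfrac12f'(q^\star)V_{t-1}\}.
\end{aligned}\tag{3}
$$
For $\lambda>0$, the effective stepsize is
$$
\widehat\eta_t=\max_{0\le s\le t}\eta_se^{-\lambda\omega_{s,t}},\qquad \eta_0:=1.
$$
It equals $\max(\eta,e^{-\lambda\eta t})$ for a constant stepsize $\eta$. It is $O(\eta_t)$ for $\eta_t=c(t+t_0)^{-\gamma}$ with $\gamma<1$. Finally, let
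$$
\eta_*=\min\{1/2,\ 1/(2h),\ \operatorname{dist}(U,\partial I)\},\qquad b_a=\min\{a,(1+a)/2\}.
$$

**Theorem 1 (Finite-time expansion).** *Let Assumptions 1–2 hold, let $0<b<b_a$, and let $\lambda\max(1,b)<h$. If $\eta_1\le\eta_*$, then for all $t$*
$$
|\mathbb Ee_t^2-V_t|\le C\widehat\eta_t^{\,b}.
$$
*If moreover the marginal derivative $f'$ is $K$-Lipschitz on $U$, then*
$$
|\mathbb Ee_t-m_t|\le C\widehat\eta_t^{\,b}.
$$
*The constant depends only on $a,b,\lambda,h,K,U$ and $I$.*

**Mechanism.** The conditional mean of the score is close to $F_t(q^\star)-\tau+f_t(q^\star)e_{t-1}$. The random slope $f_t(q^\star)$ is correlated with the linear part of $e_{t-1}$, and this correlation gives $A_t^\kappa$. The difficulty is to bound its correlation with the nonlinear part, without any independence.

Measure time by accumulated stepsize. On this clock, sums of the centered slopes are Hölder in $L^3$ with an exponent above $1/2$. The nonlinear part is Hölder in $L^{3/2}$ with exponent $1/2$. Young's argument then bounds the accumulated product by the product of the two sizes.

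Up to arbitrarily small losses in the exponents, the slope sums have size $\eta^{a/3}$. The nonlinear part consists of a quadratic term of size $\eta^{2a/3}$ and a threshold-crossing martingale of size $\eta^{1/2+a/6}$. The two products are $\eta^a$ and $\eta^{(1+a)/2}$ (Appendix B).

### 4.2 The leading coefficient

Define
$$
v(\eta)=\eta\,\Lambda\!\Big(\frac1{h\eta}\Big)\int_0^\infty x^{1-D}e^{-x}\,dx,
\qquad B_\tau=\frac\kappa h-\frac{f'(q^\star)\Omega}{4h^2}.
$$
Short memory gives $v(\eta)=\eta$. Lag coefficients of order $1/k$ give $v(\eta)\asymp\eta\log(1/\eta)$. Lag coefficients of order $k^{-D}$ with $D<1$ give $v(\eta)\asymp\eta^D$.

**Theorem 2 (Signed bias under short and long memory).** *Let Assumptions 1–3 hold with $a>D$.*

*(i) If $\eta_t=c(t+t_0)^{-\gamma}$ with $0<\gamma<1$, then*
$$
\frac{\mathbb Ee_t}{v(\eta_t)}\to B_\tau,\qquad
\frac{\mathbb Ee_t^2}{v(\eta_t)}\to\frac\Omega{2h},\qquad
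\frac{\mathbb E(\bar q_n-q^\star)}{v(\eta_n)}\to\frac{B_\tau}{1-\gamma D}.
$$

*(ii) If $\eta_t\equiv\eta$, then as $\eta\to0$,*
$$
\limsup_{t\to\infty}\Big\{\big|\mathbb Ee_t-B_\tau v(\eta)\big|+\Big|\mathbb Ee_t^2-\frac{\Omega}{2h}v(\eta)\Big|\Big\}=o(v(\eta)).
$$

*(iii) If $\Lambda\equiv1$ and $\eta_t=c/(t+t_0)$ with $hc>1$, then*
$$
\frac{\mathbb Ee_t^2}{\eta_t}\to\frac{\Omega}{2h-1/c},\qquad
\frac{\mathbb Ee_t}{\eta_t}\to\frac1{h-1/c}\Big\{\kappa-\frac{f'(q^\star)\Omega}{2(2h-1/c)}\Big\}.
$$

Theorem 2 does not require $f'$ to be continuous.

**Proposition 3 (Sufficient conditions).**

*(i) Let Assumption 1 hold. Let $(X_t,F_t)$ be strictly stationary and strongly mixing, with $\alpha(k)=O(k^{-a})$ for some $a\in(1,3/2]$. Then Assumptions 2–3 hold with this $a$ and $\Lambda\equiv1$.*

*(ii) Let $X_t=\varepsilon_t+\sum_{k\ge1}d_k\varepsilon_{t-k}$ and $h>0$. Let the $\varepsilon_t$ be i.i.d. and centered, with finite third absolute moment and a density that is bounded together with two derivatives. If $\sum_k|d_k|<\infty$, Assumptions 1–3 hold with $a=3/2$ and $\Lambda\equiv1$. If $k^\beta d_k$ has a nonzero limit for some $\beta\in(1/2,1)$, they hold with $D=2\beta-1$ and $a=3D/2$.*

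Under the assumptions of Li, Lei and Wu, $\alpha(k)$ vanishes for large $k$. Their Theorem 1 is therefore a special case of Theorem 2(i). Part (i) of the proposition also covers the autoregressive Gaussian copula that they simulate.

## 5 Long memory and time reversal

In this section $\eta_t=c(t+t_0)^{-\gamma}$ with $0<\gamma<1$.

**Corollary 4 (Long memory changes the sign).** *For the long-memory linear process of Proposition 3(ii), $\mathbb Ee_t^2\asymp\eta_t^{2\beta-1}$ and*
$$
\frac{\mathbb Ee_t}{\mathbb Ee_t^2}\to+\frac{f'(q^\star)}{2h}.
$$
*For i.i.d. data with the same marginal law, the limit is $-f'(q^\star)/(2h)$.*

In this model the interaction is asymptotically twice as large as the curvature term and has the opposite sign, for every $\beta$.

The next model has long memory in volatility and a leverage effect, in the spirit of Bollerslev and Mikkelsen (1996). Let all $\varepsilon_t,Z_t$ be independent standard normals, with distribution function $\Phi$. Set
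$$
X_t=\frac{\varepsilon_t+Z_t}{1+\Phi(Y_t)},\qquad Y_t=\sum_{k\ge1}k^{-\beta}\varepsilon_{t-k},\qquad \tfrac56<\beta<1. \tag{4}
$$
Take $\tau=1/2$, so that $q^\star=0$. Arrows distinguish the stream from its reversal.

**Corollary 5 (Reversal changes the order).** *In both directions of (4), the scores $\psi_t$ are i.i.d. and $\mathbb Ee_t^2\sim\eta_t/(8h)$. However, for some $c_\beta>0$,*
$$
\mathbb Ee_t^{\to}\sim-c_\beta\,\eta_t^{\beta},\qquad \mathbb Ee_t^{\leftarrow}=o(\eta_t).
$$
*If $1/2<\gamma<1/(2\beta)$, then $\sqrt n\,\mathbb E(\bar q_n-q^\star)$ tends to $-\infty$ forward and to $0$ backward.*

## 6 The exponents cannot be improved

**Theorem 6 (Lower bounds).**

*(i) For each $a\in(0,1]$ there are a stream and an interval $I$ satisfying Assumptions 1–3, with $D=a$, $f$ constant on $U$, and all $\kappa_k=0$. Thus $m_t\equiv0$ and $B_\tau=0$. Nevertheless there is $c_0>0$ such that, if $q_0=q^\star$ and $\eta_1\le1/2$,*
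$$
\mathbb Ee_t\ge c_0\eta_t^{a}\qquad\text{whenever }t\eta_t\ge13.
$$
*The projection is never active. For $a=1$ the observations are pairwise independent.*

*(ii) Let $a\in(1,3/2]$. For each large integer $r$ there is a stream satisfying all hypotheses of Theorem 1, with $h,K,U,I$ independent of $r$, for which the constant stepsize $\eta=1/r$ gives*
$$
\liminf_{t\to\infty}(\mathbb Ee_t-m_t)\ge c_0\eta^{(1+a)/2}.
$$
*Here $c_0>0$ does not depend on $r$.*

Hence Theorem 1 fails for every $b>b_a$, and Theorem 2 fails at $a=D$. The case $a=1$ shows that bivariate laws alone do not determine the leading bias. That stream has the same bivariate laws as an i.i.d. stream whose bias is $o(\eta_t)$.

## 7 Discussion

Bivariate laws determine the leading bias of quantile SGD once third moments of averages decay at a faster polynomial rate than the second-order lag effects. The stepsize then selects the relevant lags, up to order $1/(h\eta)$. Under long memory, extrapolation weights designed to cancel a term linear in $\eta$ leave a multiple of the leading bias in place.

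Like Li, Lei and Wu, we assume a local conditional density. We do not decide whether Theorem 1 holds at the endpoint $b=b_a$. For $a>1$ our lower bound is a worst case over streams, and particular streams may have smaller remainders.

## Roadmap and notation

Appendix A bounds the third moment of the error. Appendices B and C prove Theorems 1 and 2. Appendix D verifies the examples, and Appendix E proves the lower bounds.

We translate so that $q^\star=0$, and put $\varphi_t=f_t(0)-h$. The positive constants $C$ and $c_0$ vary between occurrences and do not depend on time. A block of indices $(s,t]$ is *short* if $\omega_{s,t}\le1$.

## A Block estimates and a third-moment bound

Appendices A and B use Assumptions 1–2 and $\eta_1\le\eta_*$, and their constants do not depend on the schedule. Fix $0<b<a$ and $\lambda$ with $\lambda\max(1,b)<h$. Choose $\theta$ and $H$ with
$$
b/3\le\theta<1-H<a/3,\qquad\text{and put }\ \sigma_t=\widehat\eta_t^{\,\theta}.
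$$
Then $H>1/2$. The definition of $\widehat\eta_t$ gives, for $0\le s\le t$,
$$
\eta_t\le\widehat\eta_t\le1,\qquad \widehat\eta_s\le e^{\lambda\omega_{s,t}}\widehat\eta_t,\qquad \pi_{0,t}\le e^{-h\omega_{0,t}}\le\widehat\eta_t^{\,\max(1,b)}. \tag{5}
$$

Call $(\xi_u)$ *regular* if every sum of $n$ consecutive terms has $L^3$ norm at most $Cn^H$. The sequences in Assumption 2 are regular. By Burkholder's inequality, so are bounded martingale differences. Hence $\psi_u=\{\mathbf 1(X_u\le0)-F_u(0)\}+\{F_u(0)-\tau\}$ is regular.

### A.1 Three summation lemmas

**Lemma 7 (Weighted sums).** *If $(\xi_u)$ is regular and $y_u\in[0,1]$ is deterministic and nonincreasing, then*
$$
\Big\|\max_{s<j\le t}\Big|\sum_{u=s+1}^j\eta_uy_u\xi_u\Big|\Big\|_3\le C\eta_{s+1}^{1-H}\omega_{s,t}^H .
$$
*This holds for any regularity exponent $H\in[1/2,1)$.*

*Proof.* We first recall the dyadic maximal bound (cf. Móricz, 1976). A prefix of $n$ terms is a union of dyadic blocks, at most one of each length $2^i\le n$. The largest sum over a block of length $2^i$ has norm at most $C(n/2^i)^{1/3}2^{iH}$. Summing over $i$ bounds the largest unweighted prefix sum by $Cn^H$.

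Now write $\eta_uy_u=\int_0^{\eta_{s+1}}\mathbf 1(\eta_uy_u>x)\,dx$. For each $x$, the indicator selects a prefix of $(s,t]$, of length $n(x)$ say, and $\int n(x)\,dx\le\omega_{s,t}$. The inequalities of Minkowski and Hölder give the bound $C\int_0^{\eta_{s+1}}n(x)^Hdx\le C\eta_{s+1}^{1-H}\omega_{s,t}^H$. ∎

Since $\eta_u\le1/2$, we can cut $(0,t]$ into short blocks $(s_{j+1},s_j]$, with $t=s_0>s_1>\cdots$ and $\omega_{s_j,t}\ge j/2$ at each right endpoint. We call this the *backward partition*.

**Lemma 8 (From short blocks to the filter).** *Let $r\ge0$ and $r\lambda<h$. If $\|\sum_{u=s+1}^t\eta_u\xi_u\|_p\le C\widehat\eta_t^{\,r}$ on every short block, then $\|\sum_{u=1}^tw_{u,t}\xi_u\|_p\le C'\widehat\eta_t^{\,r}$ for all $t$.*

*Proof.* On block $j$ of the backward partition, $\pi_{u,t}$ is nondecreasing in $u$ and at most $e^{-h\omega_{s_j,t}}$. By summation by parts and (5), this block contributes at most
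$$
Ce^{-h\omega_{s_j,t}}\widehat\eta_{s_j}^{\,r}\le C\widehat\eta_t^{\,r}e^{-(h-r\lambda)j/2}.
$$
Sum over $j$. ∎

**Lemma 9 (Young's point removal).** *Let $\nu>1$. Suppose that $\|\Xi_{i,k}-\Xi_{i,j}-\Xi_{j,k}\|_p\le M\omega_{i,k}^\nu$ for $s\le i<j<k\le t$. Then*
$$
\Big\|\sum_{u=s+1}^t\Xi_{u-1,u}-\Xi_{s,t}\Big\|_p\le C_\nu M\omega_{s,t}^\nu .
$$

*Proof.* In a partition of $(s,t]$ into $n\ge2$ blocks, some two adjacent blocks have total $\omega$-length at most $2\omega_{s,t}/(n-1)$. Merging them changes the sum of $\Xi$ over the partition by at most $M\{2\omega_{s,t}/(n-1)\}^\nu$ in norm. Start from singletons and merge until one block remains. ∎

### A.2 A moving barrier

**Lemma 10 (Third moment).** *For all $t$, $\|e_t\|_3\le C\sigma_t$.*

*Proof.* Let $\overline q=\max I$. Choose $\delta_1\in(0,\min(\delta,1)]$ such that $|F(y)-\tau|\ge\lambda|y|$ for $|y|\le\delta_1$.

*The barrier.* Fix $t$ and $x>0$. Let $\chi$ solve $\chi'=\frac\lambda2\min(\chi,\delta_1)$ with $\chi(0)=x$. Put $x_u=\chi(\omega_{u,t})$ and $y_u=\min(x_{u-1},\delta_1)$. Both sequences are deterministic and nonincreasing, and $x_t=x$. Moreover
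$$
2(x_{u-1}-x_u)\le\lambda\eta_uy_u,\qquad x_u\le\overline q\ \Longrightarrow\ x_u\ge c_0xe^{\lambda\omega_{u,t}/2}. \tag{6}
$$
The implication holds because $\chi$ grows exponentially below $\delta_1$ and spends time at most $2\overline q/(\lambda\delta_1)$ in $[\delta_1,\overline q]$.

*The last crossing.* Define $S_s=\sum_{u=s+1}^t\eta_u\{\mathbf 1(X_u\le y_u)-F(y_u)\}$. Suppose that $e_t>2x$, and let $s\ge0$ be the least index such that $e_u>x_u$ for all $s\le u\le t$. For $s<u\le t$ the projection does not raise the iterate, since $e_u>0$. Also $g_u(e_{u-1})\ge g_u(y_u)$ by monotonicity. Summing the updates and using (6),
$$
2x<e_t\le e_s-2(x_s-x)-S_s,\qquad\text{so}\qquad x_s<(e_s-x_s)+|S_s|.
$$
If $s\ge1$, then $e_s-x_s\le\eta_s+x_{s-1}-x_s\le C\eta_s$. The same bound holds for $s=0$, since $\eta_0=1$. As $x_s<e_s\le\overline q$, (6) yields
$$
x\le CW,\qquad W=\max_{0\le s\le t}e^{-\lambda\omega_{s,t}/2}(\eta_s+|S_s|).
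$$

*The size of $W$.* By (5), $e^{-\lambda\omega_{s,t}/2}\eta_s\le\widehat\eta_t^{\,1/2}$. Taylor's formula gives
$$
\begin{aligned}
\mathbf 1(X_u\le y_u)-F(y_u)={}&\{\mathbf 1(X_u\le y_u)-F_u(y_u)\}+\{F_u(0)-\tau\}+y_u\varphi_u\\
&+\int_0^{\delta_1}(y_u-y)_+\{f_u'(y)-f'(y)\}\,dy .
\end{aligned}
$$
Lemma 7 applies to each term, under the integral for the last one. Let $Z_j$ be the largest absolute suffix sum of the summands of $S_0$ within block $j$ of the backward partition. Then $\|Z_j\|_3\le C\widehat\eta_{s_j}^{\,1-H}$, and
$$
\max_se^{-\lambda\omega_{s,t}/2}|S_s|\le\sum_je^{-\lambda\omega_{s_j,t}/2}Z_j .
$$
Since $1-H<1/2$, (5) gives $\|W\|_3\le C\widehat\eta_t^{\,1-H}$, uniformly in $x$.

Therefore $\mathbb P(e_t>2x)\le C\widehat\eta_t^{\,3(1-H)}x^{-3}$. The barrier $-x_u$ gives the same bound for the lower tail. As $e_t$ is bounded, integration yields
$$
\mathbb E|e_t|^3\le C\widehat\eta_t^{\,3(1-H)}\{1+\log(1/\widehat\eta_t)\}\le C\sigma_t^3. \qquad∎
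$$

## B The finite-time expansion

### B.1 Decomposition of the error

Let $z_t=\Pi_U(e_t)$, and define
$$
\begin{gathered}
Q_t(z)=F_t(z)-F_t(0)-f_t(0)z,\qquad Q(z)=F(z)-\tau-hz,\\
M_t=\mathbf 1(X_t\le z_{t-1})-\mathbf 1(X_t\le0)-F_t(z_{t-1})+F_t(0).
\end{gathered}
$$
The $M_t$ are bounded martingale differences with $\mathbb E(M_t^2\mid\mathcal F_{t-1})\le K|e_{t-1}|$. Define $E_t$ by
$$
e_t=(1-h\eta_t)e_{t-1}-\eta_t\{\psi_t+M_t+\varphi_te_{t-1}+Q_t(z_{t-1})+E_t\}. \tag{7}
$$
If $e_{t-1}\in U$, the projection in (1) is inactive and $E_t=0$. In all cases $E_t$ is bounded, because $|e_t-e_{t-1}|\le\eta_t$. Hence
$$
|E_t|\le C|e_{t-1}|^3,\qquad |Q_t(z_{t-1})|+|E_t|\le Ce_{t-1}^2 . \tag{8}
$$
Solving (7) gives $e_t=L_t+N_t+R_t$, where
$$
\begin{gathered}
L_t=-\sum_{u=1}^tw_{u,t}\psi_u,\qquad N_t=-\sum_{u=1}^tw_{u,t}M_u,\\
R_t=\pi_{0,t}e_0-\sum_{u=1}^tw_{u,t}\{\varphi_ue_{u-1}+Q_u(z_{u-1})+E_u\}.
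\end{gathered}
$$
By (2), $\mathbb E(\psi_tL_{t-1})=-A_t^\Gamma$ and $\mathbb E(\varphi_tL_{t-1})=-A_t^\kappa$. Squaring $L_t=(1-h\eta_t)L_{t-1}-\eta_t\psi_t$ shows that $\mathbb EL_t^2=V_t$.

**Proposition 11 (Second-order decomposition).** *Let $\Delta_t=-\sum_{u=1}^tw_{u,t}\mathbb E(\varphi_uN_{u-1})$. Then*
$$
\|e_t-L_t\|_{3/2}\le C\{\sigma_t^2+(\widehat\eta_t\sigma_t)^{1/2}\}, \tag{9}
$$
$$
\mathbb Ee_t=\sum_{u=1}^tw_{u,t}\{A_u^\kappa-\mathbb EQ(z_{u-1})\}+\Delta_t+O(\widehat\eta_t^{\,b}). \tag{10}
$$

*Proof.* Let $\rho_t=\widehat\eta_t^{\,r}$ with $0\le r\le1$. Say that $(Y_t)$ has *$L^p$-size $\rho$* if $\|Y_t\|_p\le C\rho_t$ for all $t$, and $\|Y_t-Y_s\|_p\le C\rho_t\omega_{s,t}^{1/2}$ on short blocks. We use two rules.

*Filter rule.* Suppose that $\|\sum_{u=s+1}^t\eta_u\xi_u\|_p\le C\rho_t\omega_{s,t}^{1/2}$ on short blocks and that $Y_0$ is bounded. Then $Y_t=\pi_{0,t}Y_0-\sum_uw_{u,t}\xi_u$ has $L^p$-size $\rho$. The norm bound follows from Lemma 8 and (5). The increment bound follows from $Y_t-Y_s=-\sum_{u=s+1}^t\eta_u(hY_{u-1}+\xi_u)$.

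*Product rule.* Suppose that $Y$ has $L^p$-size $\rho$ with $p\ge3/2$, and let $1/p'=1/p+1/3$. Then on short blocks
$$
\Big\|\sum_{u=s+1}^t\eta_u\varphi_uY_{u-1}\Big\|_{p'}\le C\sigma_t\rho_t\omega_{s,t}^{1/2}. \tag{11}
$$
To see this, put $\Xi_{i,j}=Y_i\sum_{u=i+1}^j\eta_u\varphi_u$. Then
$$
\Xi_{i,k}-\Xi_{i,j}-\Xi_{j,k}=(Y_i-Y_j)\sum_{u=j+1}^k\eta_u\varphi_u .
$$
By Hölder's inequality, Lemma 7 and (5), this has $L^{p'}$ norm at most $C\sigma_t\rho_t\omega_{i,k}^{1/2+H}$. Likewise $\|\Xi_{s,t}\|_{p'}\le C\sigma_t\rho_t\omega_{s,t}^H$. Since $1/2+H>1$, Lemma 9 gives (11).

*Sizes of the four processes.*

- The process $e$ has $L^3$-size $\sigma$. The norm bound is Lemma 10. For increments, sum (7) and apply Lemma 7 to $\psi_u+M_u$. The other terms are at most $C\eta_u|e_{u-1}|$.
- The process $L$ has $L^3$-size $\sigma$, by Lemma 7 and the filter rule.
- The process $N$ has $L^2$-size $(\widehat\eta\sigma)^{1/2}$, by the filter rule. Indeed, on short blocks orthogonality gives $\|\sum\eta_uM_u\|_2^2\le K\sum\eta_u^2\mathbb E|e_{u-1}|\le C\widehat\eta_t\sigma_t\omega_{s,t}$.
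- The process $R$ has $L^{3/2}$-size $\sigma^2$. Use (11) with $Y=e$, then (8), Lemma 10 and the filter rule.

The last two items prove (9).

*Random curvature.* Fix a short block $(s,t]$. For $s\le i<j\le t$ let
$$
G_{i,j}=\sum_{u=i+1}^j\eta_u(Q_u-Q),\qquad W_{i,j}=\int_U\frac{|G_{i,j}''(y)|}{|y|+\sigma_t}\,dy .
$$
Since $G_{i,j}''=\sum\eta_u(f_u'-f')$, Lemma 7 gives
$$
\|W_{i,j}\|_3\le C\widehat\eta_t^{\,1-H}\log(1+\delta/\sigma_t)\,\omega_{i,j}^H\le C\sigma_t\omega_{i,j}^H .
$$
Also $G_{i,j}(0)=G_{i,j}'(0)=0$, so $|G_{i,j}'(z)|\le(|z|+\sigma_t)W_{i,j}$ on $U$. For $\Xi_{i,j}=G_{i,j}(z_i)$ it follows that
$$
|\Xi_{i,k}-\Xi_{i,j}-\Xi_{j,k}|=|G_{j,k}(z_i)-G_{j,k}(z_j)|\le|e_i-e_j|\,(|e_i|+|e_j|+\sigma_t)\,W_{j,k}.
$$
The right side has $L^1$ norm at most $C\sigma_t^3\omega_{i,k}^{1/2+H}$. Moreover $|\Xi_{s,t}|\le|e_s|(|e_s|+\sigma_t)W_{s,t}$. Lemma 9 now gives
$$
\Big\|\sum_{u=s+1}^t\eta_u(Q_u-Q)(z_{u-1})\Big\|_1\le C\sigma_t^3 . \tag{12}
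$$

*The mean.* We have $\mathbb Ee_t=\mathbb ER_t$. In $R_t$, expand $\varphi_ue_{u-1}=\varphi_u(L_{u-1}+N_{u-1}+R_{u-1})$. This gives the explicit terms of (10), and leaves
$$
\pi_{0,t}\mathbb Ee_0-\mathbb E\sum_{u=1}^tw_{u,t}\{\varphi_uR_{u-1}+(Q_u-Q)(z_{u-1})+E_u\}.
$$
On a short block, the $\eta_u$-weighted sum of each term in braces has $L^1$ norm at most $C\sigma_t^3\le C\widehat\eta_t^{\,b}$. This follows from (11), from (12), and from (8) with Lemma 10, respectively. Lemma 8 and (5) complete the proof. ∎

### B.2 Proof of Theorem 1

As $b<b_a$, we can take $\theta$ so close to $a/3$ that also $b\le(1+3\theta)/2$. Then
$$
\sigma_t^3+\sigma_t(\widehat\eta_t\sigma_t)^{1/2}\le2\widehat\eta_t^{\,b}.
$$
By (9) and Hölder's inequality,
$$
|\mathbb Ee_t^2-V_t|\le\|e_t-L_t\|_{3/2}\,\|e_t+L_t\|_3\le C\widehat\eta_t^{\,b}.
$$
Applying (11) to $Y=N$ with $p=3/2$, and then Lemma 8, gives $|\Delta_t|\le C\widehat\eta_t^{\,b}$.

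By Assumption 1 and dominated convergence, $F$ is twice differentiable on $U$. Hence for each $\epsilon>0$ there is $C_\epsilon$ such that
$$
|Q(z)-\tfrac12f'(0)z^2|\le\epsilon z^2+C_\epsilon|z|^3\qquad(z\in U).
$$
If $f'$ is $K$-Lipschitz, this holds with $\epsilon=0$ and $C_0=K$. Also $|z_u^2-e_u^2|\le C|e_u|^3$. Lemma 10 and the second-moment bound therefore give
$$
|\mathbb EQ(z_u)-\tfrac12f'(0)V_u|\le\epsilon V_u+C_\epsilon'\widehat\eta_u^{\,b}.
$$
By (3), $m_t=\sum_uw_{u,t}\{A_u^\kappa-\frac12f'(0)V_{u-1}\}$. Thus (10) and Lemma 8 yield
$$
|\mathbb Ee_t-m_t|\le\epsilon\sum_{u=1}^tw_{u,t}V_{u-1}+C_\epsilon''\widehat\eta_t^{\,b}. \tag{13}
$$
Taking $\epsilon=0$ in the Lipschitz case finishes the proof. ∎

## C Limits of the moment recursion

This appendix proves Theorem 2. The facts on regular variation are in Bingham et al. (1987, Chapter 1).

*Restarting.* Put $\ell=0$ in case (i) and $\ell=1/c$ in case (iii). Then $\eta_{t-1}/\eta_t=1+(\ell+o(1))\eta_t$. Since $a>D$, we have $b_a>D$. Choose $b\in(D,b_a)$ and $\lambda>\ell$ with $\lambda\max(1,b)<h$. In case (iii) this is possible because $D=1$ and $\ell<h$. As $v$ is regularly varying at zero with index $D$, we have $\eta^b=o(v(\eta))$.

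The assumptions are preserved when we restart the recursion at a fixed later time. We may therefore assume that $\eta_1\le\eta_*$ and that $\eta_{t-1}/\eta_t\le1+\lambda\eta_t$ for $t\ge2$. It follows that $\widehat\eta_t\le\eta_t/\eta_1$, and that $w_{u,t}$ is nondecreasing in $u$.

*Lag sums.* Define a random lag $\nu_t\in\{1,\dots,t-1\}$ by $\mathbb P(\nu_t\ge k)=w_{t-k,t-1}/\eta_{t-1}$. Then
$$
A_t^\kappa=\eta_{t-1}\,\mathbb E\sum_{k=1}^{\nu_t}\kappa_k,
$$
and likewise for $A_t^\Gamma$. Since $h\sum_uw_{u,t}=1-\pi_{0,t}\le1$, we have $\mathbb E(h\eta_t\nu_t)\le1$.

In case (i), the last $O(1/\eta_t)$ stepsizes are uniformly $\eta_t(1+o(1))$. Hence $h\eta_t\nu_t$ converges in law to a standard exponential variable. Potter's bound and monotonicity give $\Lambda(xy)\le C(1+x)^r\Lambda(y)$ for some $r<1$, all $x>0$ and large $y$. Thus $\Lambda(\nu_t)/\Lambda(1/(h\eta_t))$ is uniformly integrable, and Assumption 3 gives
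$$
A_t^\kappa=(\kappa+o(1))v(\eta_t),\qquad \eta_t\Gamma_0+2(1-h\eta_t)A_t^\Gamma=(\Omega+o(1))v(\eta_t). \tag{14}
$$
Here we also used $\eta=O(v(\eta))$. In case (iii), $\nu_t\to\infty$ in probability, and (14) follows by bounded convergence.

*Comparison.* There is a sequence $v_t\sim v(\eta_t)$ with $v_{t-1}/v_t=1+(\ell+o(1))\eta_t$. In case (iii) take $v_t=\eta_t$. In case (i), Karamata's representation gives such a sequence with ratio $1+O(1/t)$.

We use a form of Chung's (1954) lemma. If $\mu>\ell$ and
$$
y_t=\{1-(\mu+o(1))\eta_t\}y_{t-1}+(\varpi+o(1))\eta_tv_t,
$$
then $y_t/v_t\to\varpi/(\mu-\ell)$. Indeed, the difference $x_t$ between these two quantities eventually satisfies $|x_t|\le(1-c_0\eta_t)|x_{t-1}|+o(\eta_t)$, and $\sum\eta_t=\infty$. Applying this to (3) and (14) gives
$$
\frac{V_t}{v_t}\to\frac\Omega{2h-\ell},\qquad
\frac{m_t}{v_t}\to\frac1{h-\ell}\Big\{\kappa-\frac{f'(0)\Omega}{2(2h-\ell)}\Big\},\qquad
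\sum_uw_{u,t}V_{u-1}=O(v_t).
$$
Theorem 1 transfers the first limit to $\mathbb Ee_t^2$. Inequality (13), with $t\to\infty$ and then $\epsilon\downarrow0$, transfers the second to $\mathbb Ee_t$. In case (i), $v_t$ is regularly varying with index $-\gamma D>-1$. Karamata's theorem then gives the limit for $\bar q_n$.

*Constant stepsize.* Choose $b$ and $\lambda$ as in case (i). For fixed $\eta\le\eta_*$ we have $\widehat\eta_t=\eta$ for large $t$. As $t\to\infty$, the lag $\nu_t$ becomes geometric with parameter $h\eta$, the discounted sums converge, and
$$
V_t\to V_\infty=\frac{\eta\Gamma_0+2(1-h\eta)A_\infty^\Gamma}{h(2-h\eta)},\qquad
m_t\to\frac{A_\infty^\kappa-\frac12f'(0)V_\infty}{h}.
$$
The proof of (14) applies to the geometric lag as $\eta\to0$. The constants in Theorem 1 and (13) do not depend on $\eta$, so (ii) follows. ∎

## D Verification of the examples

### D.1 Mixing streams

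We use the Rosenthal inequality of Rio (2017, Theorem 6.3) with exponent three. For centered variables bounded by one, with strong mixing coefficients $\alpha(k)$, it gives
$$
\mathbb E\Big|\sum_{t=1}^n\xi_t\Big|^3\le C\Big\{\Big(\sum_{i,j\le n}|\operatorname{Cov}(\xi_i,\xi_j)|\Big)^{3/2}+n+n\sum_{k=1}^nk\alpha(k)\Big\}
$$
with an absolute constant. Covariances of bounded variables at lag $k$ are $O(\alpha(k))$. Under Proposition 3(i), the right side is therefore $O(n^{3-a})$, and $\sum_k(|\Gamma_k|+|\kappa_k|)<\infty$. This proves that part. ∎

### D.2 Linear processes

We prove Proposition 3(ii) and Corollary 4. Let $P_j=\mathbb E(\cdot\mid\varepsilon_i,i\le j)-\mathbb E(\cdot\mid\varepsilon_i,i<j)$, and put $d_0=1$ and $d_k=0$ for $k<0$.

Suppose that $\xi_t$ is a centered function of $(\varepsilon_i)_{i\le t}$, and that resampling $\varepsilon_{t-k}$ changes it by at most $C|d_k|$ in $L^3$. Then $\|P_{t-k}\xi_t\|_3\le C|d_k|$ (Wu, 2005). The inequalities of Burkholder and Minkowski give
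$$
\Big\|\sum_{t=1}^n\xi_t\Big\|_3^2\le C\sum_j\Big(\sum_{t=1}^n|d_{t-j}|\Big)^2=
\begin{cases}O(n),&\sum_k|d_k|<\infty,\\ O(n^{3-2\beta}),&d_k=O(k^{-\beta}).\end{cases} \tag{15}
$$

Use the innovation filtration, and let $Y_t=X_t-\varepsilon_t$. Then $F_t(q)=F_\varepsilon(q-Y_t)$, where $F_\varepsilon$ is the innovation distribution function. So Assumption 1 holds, and the sequences in Assumption 2 are uniformly Lipschitz functions of $Y_t$. By (15), Assumption 2 holds with $a=3/2$ or $a=3(\beta-1/2)$, respectively.

Orthogonality of the projections gives
$$
\Gamma_k=\sum_{j\ge0}\mathbb E(P_{-j}\psi_0\cdot P_{-j}\psi_k),\qquad
\kappa_k=\sum_{j\ge0}\mathbb E(P_{-j}\psi_0\cdot P_{-j}\varphi_k). \tag{16}
$$
Also $P_{t-j}\psi_t=P_{t-j}F_t(0)$ for $j\ge1$. Hence $|\Gamma_k|+|\kappa_k|\le C\sum_j|d_jd_{j+k}|$, which settles the summable case.

For long memory we linearize the projections, as in Ho and Hsing (1996). If $G$ has a bounded continuous derivative, then as $j\to\infty$,
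$$
\|P_{-j}G(Y_0)-d_j\varepsilon_{-j}\mathbb EG'(Y_0)\|_2=o(|d_j|). \tag{17}
$$
To prove this, replace $\varepsilon_{-j}$ by an independent copy $\varepsilon'$ to obtain $Y_0'$. Let $Y^{(j)}=\mathbb E(Y_0\mid\varepsilon_i,i>-j)$. Both $Y_0'$ and $Y^{(j)}$ tend to $Y_0$ in probability. The mean value theorem and uniform integrability give
$$
\|G(Y_0)-G(Y_0')-d_j(\varepsilon_{-j}-\varepsilon')G'(Y^{(j)})\|_2=o(|d_j|).
$$
The variable $Y^{(j)}$ is independent of $\varepsilon'$ and $(\varepsilon_i)_{i\le-j}$. Conditioning on $(\varepsilon_i)_{i\le-j}$ gives (17).

Apply (17) to $F_t(0)$ and $f_t(0)$, for which $\mathbb EG'(Y_0)$ equals $-h$ and $-f'(0)$. The autocovariance $r_k=\mathbb E\varepsilon_0^2\sum_jd_jd_{j+k}$ satisfies $r_k\sim r_*k^{-D}$, with $r_*>0$ and $D=2\beta-1$. Each fixed $j$ contributes $O(k^{-\beta})=o(r_k)$ to (16). Hence
$$
\Gamma_k=(h^2+o(1))r_k,\qquad \kappa_k=(hf'(0)+o(1))r_k .
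$$
Assumption 3 holds with $\Lambda(x)=r_*(1+x)^{1-D}/(1-D)$, $\Omega=2h^2$ and $\kappa=hf'(0)$. So $B_\tau=f'(0)/2$ and $\Omega/(2h)=h$, which gives the first limit in Corollary 4. For i.i.d. data $\kappa=0$, which gives the second. ∎

### D.3 The volatility model

We prove Corollary 5. In either direction, let the filtration contain the whole sequence $\varepsilon$ and the variables $Z$ already processed. The conditional distribution function of $X_t$ is then
$$
\Phi\big(q\{1+\Phi(Y_t)\}-\varepsilon_t\big).
$$
This function and its first two derivatives in $q$ are bounded and Lipschitz in $(\varepsilon_t,Y_t)$, uniformly on $U$. By (15), Assumptions 1–2 hold in both directions with $a=3(\beta-1/2)>1$.

The marginal density is smooth and even, so $f'(0)=0$. The scores $\psi_t=\mathbf 1(\varepsilon_t+Z_t\le0)-1/2$ are i.i.d., so $V_t\sim\eta_t/(8h)$. Restart as in Appendix C and apply Theorem 1 with $b>1$. This gives the second-moment claim.

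In the forward direction, $\varepsilon_k+Z_k$ is independent of $(\psi_0,Y_k)$ and has density $1/(2\sqrt\pi)$ at zero. Use (2), and expand $\Phi(Y_k)$ in the summand $k^{-\beta}\varepsilon_0$ of $Y_k$:
$$
\kappa_k^\to=\frac{\mathbb E\{\psi_0\Phi(Y_k)\}}{2\sqrt\pi}\sim\frac{\mathbb E(\psi_0\varepsilon_0)\,\mathbb E\Phi'(Y_0)}{2\sqrt\pi}\,k^{-\beta}.
$$
The coefficient is negative. Theorem 2 applies with $\Lambda(x)=(1+x)^{1-\beta}$, $D=\beta$, $\Omega=0$ and $\kappa<0$, and gives the forward claims.

In the reverse direction, $\kappa_k^\leftarrow=0$ by (2), because $\psi_k$ is independent of $X_0$. Hence $m_t\equiv0$, and Theorem 1 gives $\mathbb Ee_t^\leftarrow=O(\eta_t^b)=o(\eta_t)$. The averaged bias is then $o(n^{-\gamma})$. ∎

## E Lower bounds

This appendix proves Theorem 6. In both constructions $\tau=1/2$ and $q^\star=0$.

### E.1 Rare long runs: $0<a\le1$

*The environment.* Let $\ell$ be a positive integer variable. For $a<1$ take $\mathbb P(\ell=j)\propto j^{-2-a}$. For $a=1$ take $\mathbb P(\ell=2^j)\propto4^{-j}$, $j\ge0$. In both cases $\mathbb P(\ell\ge n)\asymp n^{-1-a}$.

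Cut $\mathbb Z$ into blocks by a stationary renewal process whose block lengths are distributed as $2\ell$. Give each block an independent fair sign. Let $Y_t$ equal that sign on the first half of the block, and its negative on the second half. Counting pairs within a block gives
$$
\mathbb E(Y_0Y_k)=\frac{\mathbb E\{4(\ell-k)_+-(2\ell-k)_+\}}{2\mathbb E\ell}.
$$
For $a<1$ this is asymptotic to a positive multiple of $(4-2^{1+a})k^{-a}$. For $a=1$ the numerator is proportional to the telescoping sum
$$
\sum_{j\ge0}\{4^{1-j}(2^j-k)_+-4^{-j}(2^{j+1}-k)_+\}=4(1-k)_+ .
$$
In that case the signs $Y_t$ are uncorrelated, and hence pairwise independent.

Complete blocks sum to zero. A sum of $n$ consecutive $Y_t$ is therefore at most $\min(n,\ell')+\min(n,\ell'')$ in absolute value, where $\ell'$ and $\ell''$ are the half-lengths of the two end blocks. These are size-biased, so $\mathbb P(\ell'\ge j)\le Cj^{-a}$. Thus
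$$
\mathbb E\Big|\sum_{t=1}^nY_t\Big|^3\le Cn^{3-a},\qquad
\mathbb P(Y_1=\dots=Y_n=-1)\ge\frac{\mathbb E(\ell-n+1)_+}{2\mathbb E\ell}\ge c_0n^{-a}. \tag{18}
$$

*The observations.* Let $Z_t$ be i.i.d. uniform on $[-2,2]$ and independent of $Y$. Put
$$
X_t=T(Y_t+Z_t),\qquad T(x)=\max\{x,(x-1)/8\}.
$$
Let $\mathcal F_t$ be generated by all of $Y$ and by $(Z_u)_{u\le t}$. Take $I=[-4,4]$ and $U=[-1/8,1/8]$. On $U$ we have $F_t(q)=1/2+(q-Y_t)/4$. Hence $f_t\equiv h=1/4$, $\kappa_k=0$, and $\Gamma_k=\mathbb E(Y_0Y_k)/16$ for $k\ge1$. Assumptions 1–3 hold with $D=a$. For $a=1$ the $X_t$ are pairwise independent.

*The bias.* We have $X_t\in[-1/2,3]$. Each update moves by at most $1/4$. It moves down only when $q_{t-1}\ge X_t$, and up only when $q_{t-1}<X_t$. So $q_t\in[-3/4,13/4]$, and the projection is inactive.

Since $T(x)\ge x$, we have $F_t(q)\le1/2+(q-Y_t)/4$ for $q\ge-3/4$. Therefore
$$
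\mathbb E(q_t\mid Y)\ge(1-\eta_t/4)\,\mathbb E(q_{t-1}\mid Y)+\eta_tY_t/4 .
$$
It follows that $\mathbb E(q_t\mid Y)\ge\max(S_t,-3/4)$, where $S_t=\frac14\sum_uw_{u,t}Y_u$. As $\mathbb ES_t=0$,
$$
\mathbb Eq_t\ge\mathbb E(-3/4-S_t)_+ .
$$
Let $n=\lceil12/\eta_t\rceil\le t$. If the last $n$ values of $Y$ equal $-1$, then
$$
S_t\le-1+2\pi_{t-n,t}\le-1+2e^{-3}<-7/8 .
$$
By (18), $\mathbb Eq_t\ge c_0n^{-a}/8$. This proves (i). ∎

### E.2 Feedback from threshold crossings: $1<a\le3/2$

*The stream.* Let $\eta=1/r$ and $\varsigma=\eta^{a/3}$, with $r$ so large that $\varsigma\le1/4$. Let $Y_t=\pm\varsigma$ have independent fair signs on consecutive blocks of length $r$, with a uniformly random phase. Let $Z_t$ be i.i.d. uniform on $[-1,1]$ and independent of $Y$. Use the same filtration as in Appendix E.1. Define
$$
W_t=Y_t+Z_t,\qquad \zeta_t=\operatorname{sign}(W_t)\mathbf 1(|W_t|\le\varsigma),\qquad G_t^0=(\varsigma\eta)^{1/2}\sum_{k=1}^r\zeta_{t-k}.
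$$
Let $G_t$ be $G_t^0$ clipped to $[-1/2,1/2]$, and put $X_t=W_t/(1+G_t)$. Take $I=[-1,1]$ and $U=[-1/4,1/4]$. On $U$,
$$
F_t(q)=\tfrac12+\tfrac12\{(1+G_t)q-Y_t\}.
$$

Given $\mathcal F_{t-1}$, the variable $W_t$ has density $1/2$ on $[-3/4,3/4]$. So $\zeta_t$ is independent of $\mathcal F_{t-1}$ and symmetric, with $\mathbb E\zeta_t^2=\varsigma$. Consequently $h=1/2$, $\varphi_t=G_t/2$ and $Q\equiv0$. Since $r\varsigma\ge1$,
$$
\mathbb E(G_t^0)^4\le(\varsigma\eta)^2(r\varsigma+3r^2\varsigma^2)\le4\varsigma^4,\qquad \mathbb E|G_t-G_t^0|\le C\varsigma^4 . \tag{19}
$$

The sequence $G$ is centered and $r$-dependent, with $L^3$ norms at most $C\varsigma$. So is $Y$, given its phase. Split a sum of $n$ consecutive terms of either sequence into residue classes modulo $r+1$. Its $L^3$ norm is then seen to be at most
$$
C\varsigma\min(n,\sqrt{nr})\le Cn^{1-a/3}.
$$
Thus the hypotheses of Theorem 1 hold with constants independent of $r$.

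*Reduction to $\Delta_t$.* Apply Proposition 11 with $\lambda=1/4$ and $(1+a)/2<b<a$. For large $t$,
$$
\mathbb Ee_t-m_t=\Delta_t+O(\eta^b). \tag{20}
$$
Both $\zeta$ and $M$ are martingale differences, so $\mathbb E(\zeta_iM_j)=0$ for $i\ne j$. Direct integration gives
$$
\mathbb E(\zeta_jM_j\mid\mathcal F_{j-1})=\tfrac12\min\{(1+G_j)|z_{j-1}|,\varsigma\}\ge\tfrac14\min(|e_{j-1}|,\varsigma).
$$
The process $N$ is bounded. So (19) yields, for $u>r$,
$$
-\mathbb E(\varphi_uN_{u-1})\ge\frac{(\varsigma\eta)^{1/2}}8\sum_{j=u-r}^{u-1}w_{j,u-1}\,\mathbb E\min(|e_{j-1}|,\varsigma)-C\varsigma^4 . \tag{21}
$$

*The error has size $\varsigma$.* We have $\Gamma_k\ge\frac14\varsigma^2(1-k/r)_+$ for all $k\ge0$. Hence $\mathbb EL_j^2\ge c_0\varsigma^2$ for large $j$. Lemmas 7 and 8 with $H=1-a/3$ give $\|L_j\|_3\le C\varsigma$ for large $j$. For $x\ge1$,
$$
L_j^2\le x^2\varsigma\min(|L_j|,\varsigma)+\frac{|L_j|^3}{x\varsigma}.
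$$
Taking $x$ to be a large constant shows that $\mathbb E\min(|L_j|,\varsigma)\ge c_0\varsigma$.

Since $2\theta\ge2b/3>a/3$ and $(1+\theta)/2>a/3$, (9) gives $\limsup_j\mathbb E|e_j-L_j|=o(\varsigma)$ as $r\to\infty$. Therefore $\mathbb E\min(|e_j|,\varsigma)\ge c_0\varsigma$ for large $r$ and all large $j$.

The weights in (21) sum to $2\{1-(1-\eta/2)^r\}\ge c_0$. Hence
$$
\liminf_{t\to\infty}\Delta_t\ge c_0\eta^{1/2}\varsigma^{3/2}-C\varsigma^4=c_0\eta^{(1+a)/2}-C\eta^{4a/3}.
$$
Both $4a/3$ and $b$ exceed $(1+a)/2$, so (20) proves (ii). ∎
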